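# A Short Proof of Noisy Population Recovery from Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noisy population recovery, an $n$-bit string is drawn from an unknown distribution supported on $k$ strings, and its bits are flipped independently before we see it. Lovett and Zhang showed that a model of the observed distribution can be learned in quasi-polynomial time even when every coordinate has its own unknown flip rate. We give a short, self-contained proof of their theorem. A greedy reweighting argument yields a list of guesses for the noise, and each guess is completed to a model by one linear program. For a fixed bound on the noise, the running time is $(n/\varepsilon)^{O(\log k)}k^{O(\log^2 k)}$, which saves a factor of $\log k$ in the exponents of both $k$ and $1/\varepsilon$.

## 1 Introduction

Suppose that a population falls into a few types, and that each type has its own true answers to a long list of yes/no questions. People in a survey sometimes give the wrong answer, at a rate that depends on the question. Can we fit a model to the responses if we know neither the types nor the error rates?

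This is a problem of learning a mixture of $k$ product distributions. The general algorithms for that task take time exponential in $k$ [FOS08; CM19]. The special case at hand, *population recovery*, was introduced by Dvir et al. [DRWY12] and admits much faster algorithms.

To state it, we write bits as $\pm1$. There is an unknown distribution $\pi$ on $\{\pm1\}^n$ whose support $V$ has size at most $k$, and a vector of noise parameters $\vec\mu=(\mu_1,\dots,\mu_n)$. A sample is generated in two steps:

- Draw a center $v$ from $\pi$.
- Negate each $v_i$ independently with probability $(1-\mu_i)/2$, and reveal the resulting string $x$.

We write $\sigma(\pi,\vec\mu)$ for the law of $x$, and $\Delta$ for statistical distance.

For known noise, Wigderson and Yehudayoff [WY16] recovered $\pi$ in quasi-polynomial time, using their partial identification (PID) graphs. The running time was improved in [LZ15] and made polynomial in [DST16]. Lovett and Zhang [LZ16] treated unknown noise, assuming only a lower bound $\mu_i\ge\mu$. In that setting different parameters can produce the same observations, so the goal is to find some parameters that fit.

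### 1.1 Our results

We give a new proof of the main theorem of [LZ16], with a better running time. Throughout, $k\ge2$, $0<\mu\le1$ and $0<\varepsilon\le1/2$ are given, and logarithms are in base two.

**Theorem 1.1 (Main theorem).** *Let $\pi$ have support size at most $k$, and let $\vec\mu\in[\mu,1]^n$. There is an algorithm that takes samples from $\sigma(\pi,\vec\mu)$ and, with probability at least $0.9$, finds a distribution $\hat\pi$ of support size at most $k$ and a vector $\vec\nu\in[\mu,1]^n$ such that*
$$\Delta\big(\sigma(\pi,\vec\mu),\sigma(\hat\pi,\vec\nu)\big)\le\varepsilon .$$
*Its running time is $(n/\varepsilon)^{O(\log k)}(k/\mu)^{O(\log^2k)}$.*

The bound stated in [LZ16], for fixed $\mu$, is $\mathrm{poly}(n^{\log k},(1/\varepsilon)^{\log^2k},k^{\log^3k})$. The only results we use without proof are Hoeffding's inequality, the Sauer–Shelah lemma, and the polynomial-time solvability of linear programs.

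### 1.2 Proof overview

We keep the three stages of [LZ16]: list guesses for the noise, compute a distribution from each guess, and test the resulting models against the data. The first two stages get new proofs.

**Theorem 1.2 (Listing the noise).** *For $0<\delta\le1/2$, one can use samples from $\sigma(\pi,\vec\mu)$ to compute, in time $(n/\delta\mu)^{O(\log k)}$, a list $L\subseteq[\mu,1]^n$. With probability at least $0.99$, some $\vec\nu\in L$ satisfies $\|\vec\nu-\vec\mu\|_\infty\le\delta$.*

If the bit $v_j$ were almost constant, then $|\mathbb E[x_j]|$ would be almost $\mu_j$. The idea of Lovett and Zhang is to create this situation by guessing the noise on a few coordinates, undoing it there, and conditioning on those coordinates. They obtain the coordinates from a "dominant element" of a PID graph, defined by thresholds that depend on its depth. They then bound how errors in the guess pass through the inverse noise operator.

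We use none of this machinery. If the guessed parameters are rounded *up*, imperfect conditioning is simply a nonnegative reweighting of $\pi$. As long as some unused coordinate is far from constant, we reweight by it. The potential $\sum_v w(v)^\alpha$ of the current distribution $w$ drops by a constant factor each time, so the process stops after $O(\log k)$ steps. This one calculation also accounts for the rounding.

**Theorem 1.3 (Completing a good guess).** *There is an explicit $\delta\le\varepsilon/n$, with $1/\delta\le(n/\varepsilon)(k/\mu)^{O(\log k)}$, and an algorithm with the following behavior. Given $\vec\nu\in[\mu,1]^n$ and samples from $\sigma(\pi,\vec\mu)$, it runs in time $\mathrm{poly}(1/\varepsilon)\,(nk/\mu)^{O(\log k)}$, and either gives up or outputs a distribution $\hat\pi$ of support size at most $k$. If $\|\vec\nu-\vec\mu\|_\infty\le\delta$, then with probability at least $0.99$ it outputs $\hat\pi$ with $\Delta(\pi,\hat\pi)\le\varepsilon$.*

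For this stage [LZ16] imports the reduction of [DRWY12] and the algorithm of [WY16], and checks that the latter tolerates errors. We instead find any distribution with the right low-degree moments. An explicit polynomial certifies that it is close to $\pi$.

The third stage is standard hypothesis selection, and we include its short proof.

The exponent $O(\log k)$ in Theorem 1.2 also matters for the dependence on $n$. Errors in the noise parameters accumulate over the coordinates, so we need $\delta$ to shrink with $n$. The list in [LZ16, Theorem 1.2] has exponent $O(\log^2k)$ in $1/\delta$, which would cost $n^{O(\log^2k)}$ at $\delta=\varepsilon/n$.

### 1.3 Open problems

We do not know whether time $\mathrm{poly}(n,k,1/\varepsilon)$ is possible for fixed $\mu$, as it is for known noise [DST16]. A first step would be to find the reweighting of Lemma 3.2 without trying every small set of coordinates.

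## 2 Preliminaries

Put $\sigma=\sigma(\pi,\vec\mu)$ and $\ell=\lfloor\log k\rfloor$, so that $k<2^{\ell+1}$. We take $\mu$ and $\varepsilon$ to be rational and suppress polynomial factors in their bit lengths.

### 2.1 Noisy distributions and their moments

Every function $p:\{\pm1\}^n\to\mathbb R$ is a unique linear combination of the monomials $\chi_S(x)=\prod_{i\in S}x_i$. Let $\|p\|$ be the sum of the absolute values of its coefficients. Then $\|pq\|\le\|p\|\|q\|$ and $\deg(pq)\le\deg p+\deg q$. The indicator of a pattern,
$$\mathbf 1[x_S=z_S]=\prod_{i\in S}\frac{1+z_ix_i}{2},$$
has degree $|S|$ and norm $1$.

The *moments* of a distribution are the expectations of the $\chi_S$. Since the flips are independent,
$$\mathbb E_\sigma[\chi_S]=\Big(\prod_{i\in S}\mu_i\Big)\mathbb E_\pi[\chi_S].\tag{1}$$

Let $\tilde{\mathbb E}$ denote the average over a set of samples from $\sigma$. Apply Hoeffding's inequality to each of the at most $(n+1)^D$ monomials of degree at most $D$. With $O(D\log(n+1)/\xi^2)$ samples, with probability at least $0.99$,
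$$\big|\tilde{\mathbb E}[p]-\mathbb E_\sigma[p]\big|\le\xi\|p\|\qquad\text{for all $p$ of degree at most $D$.}\tag{2}$$

Finally, coupling the centers and each of the $n$ flips separately gives
$$\Delta\big(\sigma(\pi,\vec\mu),\sigma(\hat\pi,\vec\nu)\big)\le\Delta(\pi,\hat\pi)+n\|\vec\mu-\vec\nu\|_\infty.\tag{3}$$

### 2.2 Low-degree moments determine a sparse distribution

We first interpolate on a small set. The halving idea comes from partial identification [WY16], and polynomials of this kind appear in [LZ15]. The version we need follows from a direct induction.

**Claim 2.1.** *Let $r\ge0$ be an integer, and let $W\subseteq\{\pm1\}^n$ satisfy $|W|\le k$ and $|W|<2^{r+1}$. For every $v\in W$ there is a polynomial $p_v$, of degree at most $r$ and norm at most $k^r$, that equals $1$ at $v$ and $0$ on $W\setminus\{v\}$.*

*Proof.* For $r=0$ take $p_v=1$. Let $r\ge1$. Call $v$ *easy* if, for some $i$, the set $W'=\{u\in W:u_i=v_i\}$ has at most $|W|/2$ elements. For easy $v$, take the polynomial that induction provides for $W'$ and multiply it by $(1+v_ix_i)/2$. This gives $p_v$ of degree at most $r$ and norm at most $k^{r-1}$.

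Two distinct points of $W$ differ in some coordinate, so at least one of them is easy. Hence at most one point $v$ is not easy. For that point take $p_v=1-\sum_{u\in W\setminus\{v\}}p_u$, whose norm is at most $1+(k-1)k^{r-1}\le k^r$. ∎

Kahle [Kah08] proved that a sparse distribution is determined, among all distributions, by its exact marginals of logarithmic order. Squaring $p_v$, a familiar device in moment problems, gives a quantitative statement. The distribution $\rho$ below need not be sparse.

**Lemma 2.2.** *Let $\rho$ be a distribution on $\{\pm1\}^n$ whose moments of degree at most $2\ell+1$ are within $\gamma$ of those of $\pi$. Then $\Delta(\pi,\rho)\le(n+1)k^{2\ell+1}\gamma$.*

*Proof.* For $v\in V$, take $p_v$ from Claim 2.1 with $W=V$ and $r=\ell$, and set
$$q_v(x)=p_v(x)^2\Big(1-\sum_{i=1}^n\frac{1-v_ix_i}{2}\Big).$$
This polynomial has degree at most $2\ell+1$ and norm at most $(n+1)k^{2\ell}$. The sum is the Hamming distance from $x$ to $v$, so $q_v(v)=1$ and $q_v\le0$ at every other point of the cube. Also, $q_v$ vanishes on $V\setminus\{v\}$. Therefore
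$$\rho(v)\ \ge\ \mathbb E_\rho[q_v]\ \ge\ \mathbb E_\pi[q_v]-\gamma\|q_v\|\ \ge\ \pi(v)-(n+1)k^{2\ell}\gamma .$$
The lemma follows since $\Delta(\pi,\rho)=\sum_{v\in V}\max\{\pi(v)-\rho(v),0\}$. ∎

### 2.3 Learning when the noise is approximately known

To match moments by linear programming, we need a manageable set of strings that contains all the heavy centers. We grow it one coordinate at a time, as in [DRWY12; BIMP13]. Linear programs over marginals of logarithmic order are also used in [DOS18]. The size of our set is controlled by a classical fact.

**Lemma 2.3 (Sauer–Shelah [Sau72; She72]).** *If $U\subseteq\{\pm1\}^t$ has fewer than $2^{\ell+1}$ distinct restrictions to every set of $\ell+1$ coordinates, then $|U|\le\sum_{i\le\ell}\binom ti\le(t+1)^\ell$.*

*Proof of Theorem 1.3.* Set
$$D=2\ell+1,\qquad\tau=\frac{\varepsilon}{12(n+1)k^{2\ell+2}},\qquad\delta=\frac{\mu^D\tau}{D+1}.$$
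Draw enough samples for (2) with $\xi=\delta$. Assume for now that (2) holds and that $\|\vec\nu-\vec\mu\|_\infty\le\delta$.

*Estimate the moments.* For $|S|\le D$ let $m_S=\tilde{\mathbb E}[\chi_S]/\prod_{i\in S}\nu_i$. The products $\prod_{i\in S}\nu_i$ and $\prod_{i\in S}\mu_i$ differ by at most $D\delta$. So (1) and (2) give
$$\big|m_S-\mathbb E_\pi[\chi_S]\big|\le(D+1)\delta/\mu^D=\tau .$$
Pattern indicators have norm $1$. By linearity, we thus obtain an estimate, within $\tau$, of the $\pi$-probability of every pattern on at most $D$ coordinates.

*List possible centers.* Let $U_t$ consist of the strings $z\in\{\pm1\}^t$ such that every pattern $z_S$, with $S\subseteq[t]$ and $|S|\le\ell+1$, has estimated probability greater than $\tau$. Each such pattern really occurs in $V$. As $|V|<2^{\ell+1}$, Lemma 2.3 gives $|U_t|\le(n+1)^\ell$.

Every string of $U_{t+1}$ extends a string of $U_t$. We can therefore compute $U_1,\dots,U_n$ in turn, in time $(n+1)^{O(\ell)}$. The set $U_n$ contains every $v$ with $\pi(v)>2\tau$, so $\pi(U_n)\ge1-2k\tau$.

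*Match the moments.* By linear programming, find a distribution $\rho$ on $U_n$ such that
$$\big|\mathbb E_\rho[\chi_S]-m_S\big|\le5k\tau\qquad\text{for all }|S|\le D.$$
One solution is $\pi$ conditioned on $U_n$, because this conditioning changes each moment by at most $4k\tau$. Every solution has these moments within $6k\tau$ of those of $\pi$, so $\Delta(\pi,\rho)\le\varepsilon/2$ by Lemma 2.2.

In particular $\rho(V)\ge1-\varepsilon/2$, so the $k$ heaviest points of $\rho$ carry at least this much mass. Output $\rho$ conditioned on those points. The result is within $\varepsilon/2$ of $\rho$, and hence within $\varepsilon$ of $\pi$.

To keep the time bound when our two assumptions fail, the algorithm gives up if some $|U_t|$ exceeds $(n+1)^\ell$ or if the linear program is infeasible. ∎

## 3 Recovering the model when the noise is unknown

### 3.1 Listing the noise parameters

We now prove Theorem 1.2. Let $\eta=\delta/3$. Let the grid $G$ consist of $1$ and the integer multiples of $\mu\eta^4$ in $[\mu,1]$.

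**Definition 3.1 (Filters).** *A* filter *is specified by a set $S\subseteq[n]$ with $|S|\le7\log k$, together with values $g_i\in G$ and signs $b_i\in\{\pm1\}$ for $i\in S$. Its polynomial is*
$$F(x)=\prod_{i\in S}\frac{g_i+b_ix_i}{2}.$$

There are at most $(1+2n|G|)^{7\log k}=(n/\delta\mu)^{O(\log k)}$ filters, and each has $\|F\|\le1$. The algorithm will try them all.

In the analysis we take $g_i=\mu_i^+$, the least element of $G$ that is at least $\mu_i$. Thus $0\le\mu_i^+-\mu_i\le\mu\eta^4$. Given the center $v$, the $i$-th factor of $F$ then has mean
$$h_i(v)=\frac{\mu_i^++b_i\mu_iv_i}{2}.$$
The function $h_i$ takes two values. Its value when $v_i=b_i$ is at least $\mu$. Its other value is nonnegative and at most $\eta^4$ times the first. So the filter reweights $\pi$ into the distribution
$$w(v)=\frac{\pi(v)}{Z}\prod_{i\in S}h_i(v),\qquad\text{where}\quad Z=\sum_{v\in V}\pi(v)\prod_{i\in S}h_i(v).$$

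**Lemma 3.2 (Reweighting lemma).** *There are a set $S$ with $|S|\le7\log k$ and signs $(b_i)_{i\in S}$ such that $Z\ge(\mu\eta)^{|S|}$ and, for every $j\notin S$, one value of $v_j$ has $w$-probability at least $1-\eta$.*

*Proof.* Define $\alpha\in(0,1)$ by $\eta^\alpha=2/3$, and let
$$\Phi(w)=\sum_{v\in V}w(v)^\alpha .$$
This is the sum underlying Rényi entropy, and it serves as a soft count of the support. Every distribution $w$ on $V$ satisfies $1\le\Phi(w)\le k$.

Start with $S=\emptyset$, so that $w=\pi$ and $Z=1$. Suppose that for some $j\notin S$, both values of $v_j$ have $w$-probability greater than $\eta$. Choose $b_j$ so that the points with $v_j=b_j$ contribute at most half of $\Phi(w)$, and add $j$ to $S$.

The new distribution $w'$ is obtained from $w$ as follows. Keep the weights of the points with $v_j=b_j$, multiply the other weights by a common factor in $[0,\eta^4]$, and divide by the remaining total mass. That mass is at least $\eta$. Hence $Z$ is multiplied by at least $\mu\eta$, and
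$$\Phi(w')\ \le\ \eta^{-\alpha}\cdot\frac{1+\eta^{4\alpha}}{2}\cdot\Phi(w)\ =\ \frac32\cdot\frac{1+16/81}{2}\cdot\Phi(w)\ <\ 0.9\,\Phi(w).$$
Repeat until no such $j$ is left. Since $0.9^7<1/2$ and $1\le\Phi\le k$, there are at most $7\log k$ steps. ∎

This leads to the following algorithm.

> **Algorithm: List-Noise**
>
> 1. Draw enough samples for (2), with $D=\lfloor7\log k\rfloor+1$ and $\xi=(\mu\eta)^{D}/4$.
> 2. For each filter with $\tilde{\mathbb E}[F]>0$, add to $L$ the following vector $\vec\nu$:
>    - For $i\in S$, let $\nu_i=g_i$.
>    - For $j\notin S$, let $\nu_j$ be the point of $[\mu,1]$ nearest to $\big|\tilde{\mathbb E}[x_jF]\big|\big/\tilde{\mathbb E}[F]$.
> 3. Output $L$.

*Proof of Theorem 1.2.* The numbers of samples and of filters are both $(n/\delta\mu)^{O(\log k)}$, which gives the running time.

Assume (2). Consider the filter whose set and signs come from Lemma 3.2, with $g_i=\mu_i^+$. For $i\in S$ we have $|\nu_i-\mu_i|\le\mu\eta^4\le\delta$.

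Now let $j\notin S$. The bits of $x$ are independent given $v$, so
$$\mathbb E_\sigma[F]=Z\qquad\text{and}\qquad\mathbb E_\sigma[x_jF]=Z\theta,\quad\text{where }\theta=\mu_j\,\mathbb E_w[v_j].$$
By Lemma 3.2, $\mu_j-2\eta\le|\theta|\le\mu_j$ and $\xi\le\eta Z/4$. Both expectations are estimated within $\xi$. Hence $\tilde{\mathbb E}[F]\ge Z/2>0$, and
$$\left|\frac{\tilde{\mathbb E}[x_jF]}{\tilde{\mathbb E}[F]}-\theta\right|=\frac{\big|\tilde{\mathbb E}[x_jF]-\theta\,\tilde{\mathbb E}[F]\big|}{\tilde{\mathbb E}[F]}\le\frac{2\xi}{Z/2}\le\eta .$$
Moving to the nearest point of $[\mu,1]$ cannot increase the distance to $\mu_j$. So $|\nu_j-\mu_j|\le3\eta=\delta$. ∎

### 3.2 The full algorithm

It remains to choose among the candidate models. In place of the pruning lemma of [LZ16], we use the minimum distance estimate of Yatracos [Yat85; DL01].

**Lemma 3.3 (Selection lemma).** *Let $\sigma_1,\dots,\sigma_T$ be distributions that we can sample from and evaluate pointwise, one of which is within $\beta$ of $\sigma$. Using $\mathrm{poly}(T,1/\beta)$ samples, evaluations and other operations, we can find, with probability at least $0.99$, one that is within $7\beta$ of $\sigma$.*

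*Proof.* Consider the $T^2$ events $A_{ab}=\{x:\sigma_a(x)>\sigma_b(x)\}$. By Hoeffding's inequality, $O(\log(2T)/\beta^2)$ samples from each of $\sigma,\sigma_1,\dots,\sigma_T$ suffice to estimate the probabilities of all these events within $\beta$, with probability at least $0.99$. Let the *score* of $c$ be the largest absolute difference, over these events, between the estimates for $\sigma_c$ and for $\sigma$. Output an index $c$ of least score.

Suppose $\Delta(\sigma_a,\sigma)\le\beta$. Then $a$ has score at most $3\beta$, and hence so does $c$. Thus $|\sigma_c(A_{ca})-\sigma(A_{ca})|\le5\beta$. It follows that
$$\Delta(\sigma_c,\sigma_a)=\sigma_c(A_{ca})-\sigma_a(A_{ca})\le6\beta,$$
and so $\Delta(\sigma_c,\sigma)\le7\beta$. ∎

> **Algorithm: Learn-Model**
>
> 1. Let $\varepsilon'=\varepsilon/14$, and let $\delta$ be the value given by Theorem 1.3 for accuracy $\varepsilon'$.
> 2. Run List-Noise with accuracy $\delta$ to obtain $L$.
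> 3. For each $\vec\nu\in L$, run the algorithm of Theorem 1.3 with accuracy $\varepsilon'$ on fresh samples. If it returns $\hat\pi$, record the candidate $(\hat\pi,\vec\nu)$.
> 4. Using fresh samples, apply Lemma 3.3 with $\beta=2\varepsilon'$ to the distributions $\sigma(\hat\pi,\vec\nu)$. Output the selected candidate.

*Proof of Theorem 1.1.* With probability at least $0.98$, Theorems 1.2 and 1.3 produce a candidate with $\|\vec\nu-\vec\mu\|_\infty\le\delta\le\varepsilon'/n$ and $\Delta(\pi,\hat\pi)\le\varepsilon'$. By (3), its noisy distribution is within $2\varepsilon'$ of $\sigma$.

Every candidate has at most $k$ centers and a noise vector in $[\mu,1]^n$. Its noisy distribution is an explicit mixture of at most $k$ product distributions, so it can be sampled and evaluated in polynomial time. Thus Lemma 3.3 applies, and with overall probability at least $0.97$ the selected model is within $14\varepsilon'=\varepsilon$ of $\sigma$.

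Since $1/\delta\le(n/\varepsilon)(k/\mu)^{O(\log k)}$, the time for step 2 and the size of $L$ are both at most
$$(n/\delta\mu)^{O(\log k)}\le(n/\varepsilon)^{O(\log k)}(k/\mu)^{O(\log^2k)}.$$
Steps 3 and 4 take time polynomial in this bound. ∎

The algorithm can fail only through an inaccurate sample average. Multiplying the sample sizes by $O(\log(1/\kappa))$ therefore reduces the failure probability to any desired $\kappa$.
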